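# FINITE ACTIVE SETS, THE STRONG CHIP, AND BOUNDED FINITE SUBSYSTEMS IN BANACH SPACES WITHOUT $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a lower semicontinuous system of closed convex sets in a real Banach space, whose intersection is bounded and has an interior point. Let the index set be a compact metric space that is finite dimensional or, more generally, has property C. We prove that if the space contains no copy of $c_0$ and only finitely many constraints are active at each feasible point, then some finite subsystem already has a bounded intersection. This statement characterizes the spaces without $c_0$, and it is false when the index set is the Hilbert cube. If the space is separable and does not contain $c_0$, and no finite subsystem is bounded, then either the strong conical hull intersection property fails or some normal vector has continuum many shortest decompositions, with different sets of indices. The proof also shows that the norm-attaining functionals of an infinite dimensional separable Banach space without $c_0$ contain a weak\* homeomorphic copy of the Hilbert cube.

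**Key words.** strong CHIP, active index set, finite subsystem, property C, norm-attaining functional, Hilbert cube

**AMS subject classifications.** Primary, 90C34, 46B20; Secondary, 52A07, 54F45, 41A29

## 1. Introduction.

A system $\{C_i : i\in I\}$ of closed convex sets with intersection $S$ has the strong CHIP (conical hull intersection property) at $x\in S$ if every normal to $S$ at $x$ is a finite sum of normals to the individual sets at $x$. The property comes from the work of Deutsch, Li, and Ward [10] on constrained approximation. Li and Ng [15] studied it for infinite systems, with restricted range approximation as the model problem. Later developments include the epigraph conditions of [16] and the general normal cone formulas of [7].

We work in the setting of [15] and add a boundedness assumption. A system of closed convex subsets of a real Banach space $X$ is called *admissible* if $I$ is a compact metric space, the mapping $i\mapsto C_i$ is lower semicontinuous, and $S$ is bounded with nonempty interior. A subsystem is called *bounded* if its intersection is bounded. The *active set* at $x\in S$ is
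$$I(x)=\{i\in I: x\in\operatorname{bd}C_i\}.$$
Our question arises from the following case of [15, Theorem 4.1].

**THEOREM LN.** *An admissible system has the strong CHIP at $x\in S$ if $X$ is finite dimensional or $I(x)$ is finite.*

In infinite dimensions, this theorem gives the strong CHIP on all of $S$ only when
$$I(x)\ \text{is finite for every } x\in S. \tag{1.1}$$
Which systems can satisfy (1.1)? Three kinds come to mind. The first are the finite systems. The second describes the unit ball of $c_0$ by the slabs $|x_n|\le1$. The third describes the unit ball of $\ell_2$ by half-spaces, using a Hilbert cube as index set.

We show that a trace of one of these examples is always present. If an admissible system satisfies (1.1), then at least one of the following holds (Theorem 4.2):

(a) some finite subsystem is bounded;

(b) $X$ contains an isomorphic copy of $c_0$;

(c) $I$ does not have property C, and in particular is not a countable union of finite dimensional sets.

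None of the three alternatives can be omitted. In fact, every space containing $c_0$ carries such a system for which (a) and (c) fail.

Behind this lies a conflict between existence and uniqueness of multipliers. Suppose that $X$ is separable, that (a), (b), and (c) all fail, and that the system has the strong CHIP. Then for some normal vector, the index tuples of its shortest decompositions form a nonempty perfect set (Theorem 4.1).

The closest earlier result that we know is due to Fonf [12]; see also [17, Theorem 5.2]. A *James boundary* is a subset of the dual unit ball on which every $x\in X$ attains its norm.

**THEOREM F.** *Let $X$ contain no copy of $c_0$. If a James boundary is the union of an increasing sequence of sets $B_n$, then $\sup_{f\in B_n}|\langle f,\cdot\rangle|$ is an equivalent norm for some $n$.*

Applied to the polars of the sets $C_i$, Theorem F gives (a) or (b) whenever $I$ is countable and the sets are symmetric. It needs no assumption on active sets. For uncountable $I$ the situation is different: Examples 5.2 and 5.3 show that, even for half-spaces in $\ell_2$, both the active sets and the topology of $I$ must be restricted.

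Our main tool, Theorem 3.1, constructs a Hilbert cube of support functionals. One consequence is that if a separable Banach space has an infinite dimensional closed subspace without $c_0$, then its norm-attaining functionals contain a weak\* copy of the Hilbert cube (Corollary 3.1). Earlier topological studies of these functionals concern their descriptive complexity [9] and connectedness properties [8].

A second consequence concerns subspaces of $C(I)$, where $I$ is a compact metric space with property C, such as $[0,1]$. If every nonzero member of a closed subspace attains its maximum modulus at only finitely many points, then every infinite dimensional closed subspace of it contains $c_0$ (Corollary 4.2). Spaces of functions with a fixed number of maximum points have been studied in [13, 6, 3] and recently in [2]. Here the number of points may depend on the function and need not be bounded.

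## 2. Notations and preliminary results.

All Banach spaces are real. We say that $X$ *contains $c_0$* if it has a subspace isomorphic to $c_0$, and that $X$ is *$c_0$-saturated* if each of its infinite dimensional closed subspaces contains $c_0$. The Hilbert cube is $Q=[0,1]^{\mathbb N}$, with points $g=(g_n)$. The normal cone of a convex set $C$ at $x\in C$ is
$$N_C(x)=\{f\in X^*: \langle f,z-x\rangle\le0\ \text{ for all } z\in C\}.$$
A system has the strong CHIP if it has it at every point of $S$.

Lower semicontinuity of $i\mapsto C_i$ means that $\operatorname{dist}(x,C_i)\to0$ as $i\to i_0$ whenever $x\in C_{i_0}$. Suppose that $0\in\operatorname{int}S$, as we may for an admissible system after a translation. Let $p_i$ and $p=\sup_i p_i$ be the Minkowski functionals of $C_i$ and $S$. Then lower semicontinuity is equivalent to the condition that
$$i\mapsto p_i(x)\ \text{is upper semicontinuous for each } x\in X. \tag{2.1}$$
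One implication is contained in [15, Theorem 3.3]. For the other, if $x\in C_{i_0}$, then the points $x/\max\{1,p_i(x)\}\in C_i$ tend to $x$ as $i\to i_0$.

We have $I(x)=\{i:p_i(x)=1\}$. Each nonzero element of $N_S(x)$ is a positive multiple of a functional $f$ with $f\le p$ and $\langle f,x\rangle=1$. For $t=(t_1,\dots,t_m)\in I^m$ put $p_t=\max_l p_{t_l}$, and define
$$R_m(x,f)=\{t\in I^m: f\in N_{C_{t_1}}(x)+\dots+N_{C_{t_m}}(x)\}.$$
The strong CHIP says that for each $x\in S$ and $f\in N_S(x)$, some $R_m(x,f)$ is nonempty.

**LEMMA 2.1.** *Let the system be admissible with $0\in\operatorname{int}S$. Let $x\in S$ and $f\in N_S(x)$ satisfy $\langle f,x\rangle=1$. Then*
$$R_m(x,f)=\{t\in I^m: f\le p_t\}, \tag{2.2}$$
*and this set is compact. If $m$ is the least integer for which it is nonempty, then $R_m(x,f)\subseteq I(x)^m$.*

*Proof.* The inequality $f\le p_t$ says that $f\le1$ on $\bigcap_l C_{t_l}$, that is, $f$ is normal to this intersection at $x$. Finitely many convex sets with a common interior point have the strong CHIP [15, Theorem 2.2], which gives (2.2). Compactness follows from (2.1). Finally, $N_{C_i}(x)=\{0\}$ for $i\notin I(x)$, so such an index can be deleted from any decomposition. ∎

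**DEFINITION 2.1.** *A metric space has property C, or is a C-space, if for every sequence $(\mathcal G_n)$ of open covers there are families $\mathcal O_n$ of pairwise disjoint open sets such that each member of $\mathcal O_n$ lies in a member of $\mathcal G_n$, and $\bigcup_n\mathcal O_n$ covers the space.*

A compact metric space that is a countable union of finite dimensional subspaces is a C-space [1]. We shall also use three known results.

(R) Finite products of compact metric C-spaces are C-spaces (Rohm [18]).

(BPe) In a Banach space not containing $c_0$, a series $\sum y_k$ converges if its sums over finite subsets of $\mathbb N$ form a bounded set (Bessaga and Pełczyński [4]).

(BPh) The functionals attaining their supremum on a given nonempty bounded closed convex subset of $X$ are norm dense in $X^*$ (Bishop and Phelps [5]).

## 3. A Hilbert cube of support functionals.

In this section $X$ is a separable Banach space, and $p$ is a sublinear functional satisfying $\alpha\|\cdot\|\le p\le\|\cdot\|$ for some $\alpha>0$. After the norm is rescaled, this covers the Minkowski functional of any bounded convex neighborhood of $0$. Put $S^\circ=\{f\in X^*:f\le p\}$.

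We also fix a closed subspace $Y$ that does not contain $c_0$, a compact metric space $I$, and continuous sublinear functionals $q_i\ge0$ on $X$ such that $i\mapsto q_i(x)$ is upper semicontinuous for each $x$.

**THEOREM 3.1.** *Suppose that $Y$ contains a weakly null net of unit vectors along which every $q_i$ tends to $0$. Then there are a norm continuous map $x:Q\to X$ and a weak\* continuous injection $f:Q\to S^\circ$ with the following properties.*

(i) *$\langle f(g),x(g)\rangle=p(x(g))=1$ for all $g\in Q$.*

(ii) *For each $n$ there are finitely many triples $(U_{n,j},y_{n,j},c_{n,j})$, with $U_{n,j}\subseteq I$ open, $y_{n,j}\in Y$, and $0<c_{n,j}<1$, such that every subset of $I$ with at most $n$ points lies in some $U_{n,j}$, and*
$$\langle f(g),y_{n,j}\rangle>q_i(y_{n,j})\quad\text{whenever } i\in U_{n,j}\text{ and } g_n=c_{n,j}. \tag{3.1}$$

We shall modify a map $Q\to X$ infinitely often, imposing finitely many conditions at each step. The difficulty is to make the modifications summable in norm while preserving the earlier conditions. Lemma 3.2 does this by treating finitely many maps at once, without deciding in advance which one will be continued.

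Three ingredients are borrowed. Smoothing by a Hilbertian term on the dual side is used in [9]. Limits of translates along ultrafilters are the types of Krivine and Maurey [14]. The use of (BPe) to stop a process of adding vectors is familiar from the compact variational principle [11, Chapter V].

We begin with the smoothing. Choose $(e_k)\subseteq X$ with dense linear span and $\sum\|e_k\|^2\le1$, and set
$$|f|^2=\sum_k\langle f,e_k\rangle^2,\qquad Tf=\sum_k\langle f,e_k\rangle e_k .$$
Then $\|Tf\|\le|f|\le\|f\|$, and the metric $|f-f'|$ induces the weak\* topology on the weak\* compact set $S^\circ$. Define
$$\varphi(z)=\max_{f\in S^\circ}\Big(\langle f,z\rangle-\tfrac12|f|^2\Big),$$
and let $Jz$ be the maximizer, which is unique by strict concavity. The function $\varphi$ is convex and 1-Lipschitz, and $p-\frac12\le\varphi\le p$.

The optimality condition for $Jz$ reads $\langle f-Jz,\,z-TJz\rangle\le0$ for all $f\in S^\circ$. Hence
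$$p(z-TJz)=\langle Jz,z-TJz\rangle=\varphi(z)-\tfrac12|Jz|^2 . \tag{3.2}$$
The same condition at a point $w$, with $f=Jz$, gives
$$\begin{aligned}\varphi(w)-\varphi(z)-\langle Jz,w-z\rangle&=\langle Jw-Jz,w-TJw\rangle+\tfrac12|Jw-Jz|^2\\&\ge\tfrac12|Jw-Jz|^2 .\end{aligned} \tag{3.3}$$

Let $\tau$ be the coarsest topology on $X$ that contains the weak topology and makes $\varphi$ continuous. It is coarser than the norm topology. By (3.3), $J$ is continuous from $\tau$ to the weak\* topology.

A *pair* $(z,W)$ will mean a norm continuous map $z:Q\to X$ together with an open subset $W$ of $Q\times(X,\tau)$ that contains the graph of $z$.

**LEMMA 3.1.** (i) *Let $\psi:X\to\mathbb R$ be convex and 1-Lipschitz, let $K\subseteq X$ be norm compact, and let $\varepsilon>0$. There is a weak neighborhood $V$ of $0$ such that $\psi(x+u)>\psi(x)-\varepsilon$ for all $x\in K$ and $u\in V$.*

(ii) *For every pair $(z,W)$ there are $\varepsilon>0$ and a weak neighborhood $V$ of $0$ such that, for all $g\in Q$ and $u\in V$,*
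$$\varphi(z(g)+u)\le\varphi(z(g))+\varepsilon\ \Longrightarrow\ (g,z(g)+u)\in W. \tag{3.4}$$

*Proof.* For (i), apply the weak lower semicontinuity of $\psi$ at the points of a finite $\varepsilon/3$-net of $K$.

If (ii) fails, there is a net $(g_\beta,u_\beta)$ such that $u_\beta\to0$ weakly, $(g_\beta,z(g_\beta)+u_\beta)\notin W$, and
$$\limsup_\beta\big[\varphi(z(g_\beta)+u_\beta)-\varphi(z(g_\beta))\big]\le0.$$
Passing to a subnet, assume $g_\beta\to g$. Then $z(g_\beta)+u_\beta\to z(g)$ weakly. The values of $\varphi$ converge too, by weak lower semicontinuity. The convergence therefore holds in $\tau$, contradicting $(g,z(g))\in W$. ∎

Let $\Sigma$ be the unit sphere of $Y$, and let $\mathcal V$ consist of the sets
$$\{y\in Y: |\langle f,y\rangle|<\theta\ \ (f\in G),\quad q_i(y)<\theta\ \ (i\in F)\},$$
where $\theta>0$, and $G\subseteq X^*$ and $F\subseteq I$ are finite. These sets are convex and contain $0$. They form a filter base that is invariant under positive dilations.

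Let $\mathcal U$ be the set of ultrafilters on $\Sigma$ that contain $V\cap\Sigma$ for every $V\in\mathcal V$. We assume the hypothesis of Theorem 3.1 from now on, so that $\mathcal U\neq\emptyset$. The set $\mathcal U$ is closed in the Stone space of all ultrafilters on $\Sigma$, and hence compact. "For $\sigma$-most $y$" means for all $y$ in some member of $\sigma$.

For $\sigma\in\mathcal U$ and $\delta>0$ put
$$\psi_{\sigma,\delta}(x)=\lim_{y\to\sigma}\varphi(x+\delta y),\qquad D_{\sigma,\delta}=\psi_{\sigma,\delta}-\varphi .$$
The function $\psi_{\sigma,\delta}$ is convex and 1-Lipschitz, and the limit is uniform on norm compact sets. Thus $D_{\sigma,\delta}$ is norm continuous and $\tau$-lower semicontinuous. Since $y\to0$ weakly along $\sigma$, we have $0\le D_{\sigma,\delta}\le\delta$.

For a norm continuous map $z:Q\to X$ and $u\in X$, write
$$\Delta(z,u)=\min_{g\in Q}\big[\varphi(z(g)+u)-\varphi(z(g))\big].$$
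Then
$$\min_{g\in Q}D_{\sigma,\delta}(z(g))=\lim_{y\to\sigma}\Delta(z,\delta y). \tag{3.5}$$
We say that $z$ *blocks* $(\sigma,\delta)$ if this number is positive. The right-hand side shows that, for fixed $z$ and $\delta$, this is an open condition on $\sigma$. A finite family $\mathcal F$ of pairs is *$\delta$-blocking* if for each $\sigma\in\mathcal U$ there is $(z,W)\in\mathcal F$ such that $z$ blocks $(\sigma,\delta)$.

**LEMMA 3.2.** *Let $\mathcal F$ be $\delta$-blocking, let $\sigma\in\mathcal U$, and let $0<\delta'\le\delta$. Then there are $(z,W)\in\mathcal F$ and a map $z'$ such that $(z',W)$ is a pair, $z'$ blocks $(\sigma,\delta')$, and $\|z'-z\|_\infty\le2\delta$.*

*Proof.* We first claim that there are $\eta>0$ and $V\in\mathcal V$ such that
$$u\in V\ \text{ and }\ \Delta(z,u)<\eta\ \text{ for all }(z,W)\in\mathcal F\quad\Longrightarrow\quad\|u\|<\delta. \tag{3.6}$$
Otherwise each choice of $\eta$ and $V$ admits a counterexample $u$. By the convexity of $V$ and $\varphi$, we can take $\|u\|=\delta$. The sets
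$$\{y\in\Sigma:\ \delta y\in V,\ \ \Delta(z,\delta y)<\eta\ \text{ for all }(z,W)\in\mathcal F\}$$
are then nonempty and form a filter base. An ultrafilter $\sigma'$ containing them belongs to $\mathcal U$. By (3.5), no map from $\mathcal F$ blocks $(\sigma',\delta)$. This contradiction proves the claim.

Shrinking $\eta$ and $V$, we may also assume that (3.4) holds, with $\varepsilon=\eta$ and $u\in V$, for every pair in $\mathcal F$.

Write $s=\delta'/2$, $\psi=\psi_{\sigma,\delta'}$, $D=D_{\sigma,\delta'}$, and $\varepsilon_k=4^{-k}\eta$ for $k\geq1$. Choose continuous functions $\lambda_k:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\varepsilon_k]$ and to $0$ on $[2\varepsilon_k,\infty)$. We shall select vectors $y_k\in\Sigma$ inductively and put
$$h_k(x)=x+\lambda_k(D(x))\,s\,y_k .$$
For a finite set $A=\{k_1<\dots<k_r\}$ and a map $z$ from $\mathcal F$, let
$$z_A=h_{k_r}\circ\dots\circ h_{k_1}\circ z,\qquad u_A=s\sum_{k\in A}y_k,$$
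with $z_\emptyset=z$ and $u_\emptyset=0$.

Suppose that $y_1,\dots,y_{k-1}$ have been chosen. Let $K_k$ be the union of the sets $z_A(Q)$, over the maps $z$ from $\mathcal F$ and the sets $A\subseteq\{1,\dots,k-1\}$. It is norm compact. By uniform convergence and Lemma 3.1(i), $\sigma$-most $y$ satisfy $sy\in2^{-k}V$ and
$$\varphi(x+\delta'y)\le\psi(x)+\frac{\varepsilon_k}4,\qquad \psi(x+\lambda sy)\ge\psi(x)-\frac{\varepsilon_k}8$$
for all $x\in K_k$ and $\lambda\in[0,1]$. Let $y_k$ be such a vector.

For $x\in K_k$, convexity gives
$$\varphi(h_k(x))\le\varphi(x)+\tfrac12\lambda_k(D(x))\Big(D(x)+\frac{\varepsilon_k}4\Big),$$
and consequently $D(h_k(x))\ge\frac12D(x)-\frac14\varepsilon_k$. Since $\lambda_k(D(x))=0$ when $D(x)\ge2\varepsilon_k$, we obtain, for all $x\in K_k$,
$$\varphi(h_k(x))\le\varphi(x)+2\varepsilon_k, \tag{3.7}$$
$$D(x)\ge\varepsilon_k\ \Longrightarrow\ D(h_k(x))\ge\varepsilon_{k+1}. \tag{3.8}$$

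Because $V$ is convex and contains $0$, we have $u_A\in V$ and $z_A(g)-z(g)\in V$. Also, by (3.7),
$$\varphi(z_A(g))\le\varphi(z(g))+\tfrac23\eta . \tag{3.9}$$
Hence $(z_A,W)$ is a pair whenever $(z,W)\in\mathcal F$.

Next we show that
$$D(z_A(g))=0\ \Longrightarrow\ z_A(g)=z(g)+u_A . \tag{3.10}$$
Put $x_0=z(g)$ and $x_l=h_{k_l}(x_{l-1})$, so that $x_{l-1}\in K_{k_l}$. If $D(x_{l-1})\ge\varepsilon_{k_l}$ for some $l$, then repeated use of (3.8) gives $D(x_r)>0$. Thus $D(x_r)=0$ forces $\lambda_{k_l}(D(x_{l-1}))=1$ for every $l$, which proves (3.10).

Call $A$ *free* if none of the maps $z_A$, with $z$ from $\mathcal F$, blocks $(\sigma,\delta')$. If $A$ is free, then for each such $z$ there is $g$ with $D(z_A(g))=0$. By (3.9) and (3.10), $\Delta(z,u_A)<\eta$ for each $z$. So $\|u_A\|<\delta$ by (3.6).

If all finite sets were free, $\sum y_k$ would converge by (BPe). This is impossible, since $\|y_k\|=1$. Choose a nonfree set $A$ of least cardinality, and $(z,W)\in\mathcal F$ such that $z'=z_A$ blocks $(\sigma,\delta')$. Then $\|u_B\|<\delta$ for every proper subset $B$ of $A$, and $\|u_A\|<\delta+s$. Each vector $z'(g)-z(g)$ lies in
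$$\sum_{k\in A}[0,1]\,sy_k=\operatorname{conv}\{u_B:B\subseteq A\}.$$
Therefore $\|z'-z\|_\infty\le2\delta$. ∎

**LEMMA 3.3.** *Let $(z,W)$ be a pair such that $z$ blocks $(\sigma,\delta)$. Then there are $\varepsilon\in(0,\delta)$ and $b>0$ with the following property. For $\sigma$-most $y$ there is a continuous function $r_y:Q\to(0,\delta)$ such that, for all $g\in Q$,*
$$(g,z(g)+ry)\in W\quad\text{for } -\varepsilon\le r\le r_y(g), \tag{3.11}$$
$$\langle J(z(g)-\varepsilon y),y\rangle<\frac b2,\qquad \langle J(z(g)+r_y(g)y),y\rangle>b. \tag{3.12}$$

*Proof.* Take $\varepsilon$ and $V$ from Lemma 3.1(ii), with $\varepsilon$ smaller than the number in (3.5). Put $b=\varepsilon/\delta$. By (3.5) and Lemma 3.1(i), $\sigma$-most $y$ satisfy
$$[-\delta,\delta]y\subseteq V,\qquad \Delta(z,\delta y)>\varepsilon,\qquad \Delta(z,-\varepsilon y)>-\varepsilon b/2 .$$

For such $y$, the convex function $r\mapsto\varphi(z(g)+ry)-\varphi(z(g))$ vanishes at $0$ and exceeds $\varepsilon$ at $\delta$. It therefore equals $\varepsilon$ at exactly one point $r_y(g)$ of $[0,\delta]$, and $0<r_y(g)<\delta$. The function $r_y$ has a closed graph in $Q\times[0,\delta]$, so it is continuous.

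The same convex function is at most $\varepsilon$ on $[0,r_y(g)]$ by convexity, and on $[-\varepsilon,0]$ by the Lipschitz bound. This proves (3.11).

Finally, $Jw$ is a subgradient of $\varphi$ at $w$ by (3.3). Comparing with the value at $z(g)$, we get
$$\langle J(z(g)+r_y(g)y),y\rangle\ge\frac{\varepsilon}{r_y(g)}>b$$
and
$$\langle J(z(g)-\varepsilon y),y\rangle\le\frac{\varphi(z(g))-\varphi(z(g)-\varepsilon y)}{\varepsilon}<\frac b2 .\qquad ∎$$

*Proof of Theorem 3.1.* For each $n\geq 1$ choose disjoint closed sets $P_n,P_n'\subseteq Q$, so that whenever $g\ne g'$ there is $n$ with $g\in P_n$ and $g'\in P_n'$.

Let $z_0$ be a constant map with value in $\{\varphi>1\}$, and let $W_0=Q\times\{\varphi>1\}$. Since $\varphi\ge\alpha\|\cdot\|-\frac12$, the family $\mathcal F_0=\{(z_0,W_0)\}$ is $\delta_0$-blocking for large $\delta_0$. Put $\delta_n=2^{-n}\delta_0$.

Suppose that a $\delta_{n-1}$-blocking family $\mathcal F_{n-1}$ has been constructed, and fix $\sigma\in\mathcal U$. Lemma 3.2 gives $(z,W)\in\mathcal F_{n-1}$ and a map $z'$ with $\|z'-z\|_\infty\le2\delta_{n-1}$, whose graph lies in the open set
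$$W'=\{(g,x)\in W: D_{\sigma,\delta_n}(x)>0\}.$$
Every norm continuous map with graph in $W'$ blocks $(\sigma,\delta_n)$. We now modify $z'$ twice.

First, apply Lemma 3.3 to $(z',W')$, obtaining $\varepsilon$ and $b$, and fix one of the vectors $y$ that it provides. Let $\theta:Q\to[0,1]$ be continuous, equal to $0$ on $P_n$ and to $1$ on $P_n'$. Set
$$z''(g)=z'(g)+\big[\theta(g)r_y(g)-(1-\theta(g))\varepsilon\big]y .$$
Let $W''$ consist of those $(g,x)\in W'$ for which
$$\langle Jx,y\rangle<b/2\ \text{ if } g\in P_n,\qquad \langle Jx,y\rangle>b\ \text{ if } g\in P_n'. \tag{3.13}$$
This set is open, and $(z'',W'')$ is a pair.

Second, apply Lemma 3.3 to $(z'',W'')$, obtaining a constant $b'$ and functions $r'_v$ for $\sigma$-most $v\in\Sigma$. The sets
$$U(v)=\{i\in I:q_i(v)<b'\}$$
are open. Any given finite subset of $I$ lies in $U(v)$ for $\sigma$-most $v$. By the compactness of $I^n$, there are $v_1,\dots,v_N$ for which $r'_{v_j}$ is defined and the sets $U(v_j)^n$ cover $I^n$.

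Put $c_j=j/(N+1)$. Choose continuous functions $\theta_j:[0,1]\to[0,1]$ with pairwise disjoint supports and $\theta_j(c_j)=1$. Set
$$z^\sigma(g)=z''(g)+\sum_{j=1}^N\theta_j(g_n)\,r'_{v_j}(g)\,v_j .$$
At most one summand is nonzero at any $g$. By (3.11) and (3.12), the graph of $z^\sigma$ lies in the open set $W^\sigma$ of those $(g,x)\in W''$ for which
$$\langle Jx,v_j\rangle>b'\ \text{ if } g_n=c_j\qquad(j=1,\dots,N). \tag{3.14}$$

Thus $(z^\sigma,W^\sigma)$ is a pair with
$$W^\sigma\subseteq W,\qquad \|z^\sigma-z\|_\infty\le2\delta_{n-1}+2\delta_n=3\delta_{n-1}.$$
We call $(z,W)$ its parent. The map $z^\sigma$ blocks $(\sigma',\delta_n)$ for all $\sigma'$ in a neighborhood of $\sigma$. Since $\mathcal U$ is compact, finitely many of these pairs form a $\delta_n$-blocking family $\mathcal F_n$. This completes the induction.

The families $\mathcal F_n$ are the finite nonempty levels of a tree. By König's lemma the tree has an infinite branch $(z_n,W_n)_{n\ge0}$. The maps $z_n$ converge uniformly to a continuous map $z_\infty$.

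For $k\ge n$ the graph of $z_k$ lies in $W_n$. Hence $\varphi(z_\infty(g))\ge1$. For the same reason, the conditions (3.13) and (3.14) attached to each node of the branch hold at $x=z_\infty(g)$, with nonstrict inequalities.

Put $f(g)=Jz_\infty(g)$ and $w(g)=z_\infty(g)-Tf(g)$. Then $f$ is weak\* continuous and $w$ is norm continuous. By (3.2),
$$\langle f(g),w(g)\rangle=p(w(g))\ge\tfrac12 .$$
So $x(g)=w(g)/p(w(g))$ satisfies (i). By (3.13), $f(P_n)\cap f(P_n')=\emptyset$ for every $n$, so $f$ is injective. By (3.14), the triples $(U(v_j),v_j,c_j)$ attached to the $n$th node satisfy (ii). ∎

**COROLLARY 3.1.** *Let $X$ be a separable Banach space that is not $c_0$-saturated, and let $S$ be a bounded closed convex set with $0\in\operatorname{int}S$. Then the set of functionals whose supremum on $S$ equals $1$ and is attained contains a subset weak\* homeomorphic to $Q$. In particular, this holds for the norm-one norm-attaining functionals of every equivalent norm on $X$.*

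*Proof.* Let $Y$ be an infinite dimensional closed subspace not containing $c_0$. Its unit sphere contains a weakly null net. Apply Theorem 3.1 with $I$ a singleton and $q_i=0$. ∎

*Remark 3.1.* The conclusion fails for the unit ball of $c_0$. Its norm-attaining functionals are the finitely supported sequences, which form a countable union of finite dimensional compact sets. By Baire's theorem such a union contains no Hilbert cube.

## 4. Active sets and the strong CHIP.

We now combine Theorem 3.1 with property C. The last part of the proof below adapts the standard argument that $Q$ is not a C-space (cf. [1]).

**THEOREM 4.1.** *Let $\{C_i:i\in I\}$ be an admissible system with the strong CHIP in a separable Banach space $X$. Assume the following conditions.*

(a) *No finite subsystem is bounded.*

(b) *$X$ does not contain $c_0$.*

(c) *$I$ is a C-space.*

*Then there are $x\in S$ and a nonzero $f\in N_S(x)$ such that none of the sets $R_m(x,f)$, $m\ge1$, has an isolated point. For this $x$, the active set $I(x)$ has the cardinality of the continuum.*

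*Proof.* Translate so that $0\in\operatorname{int}S$, and rescale the norm so that $p\le\|\cdot\|$. By (a), for each finite $F\subseteq I$ and each $\theta>0$ there is a unit vector $y$ with $p_i(y)<\theta$ for all $i\in F$. This gives a net $(y_\beta)$ of unit vectors along which every $p_i$ tends to $0$.

Let $f\neq0$ attain its supremum on $S$. By the strong CHIP and (2.2), $f$ is dominated by a multiple of some $p_t$. Hence $\limsup_\beta\langle f,y_\beta\rangle\le0$. By (BPh) this inequality extends to every $f\in X^*$, so the net is weakly null.

Apply Theorem 3.1 with $Y=X$ and $q_i=p_i$. Then $f(g)\in N_S(x(g))$, and we write $R_m(g)=R_m(x(g),f(g))$. By (2.1), (2.2), and the weak\* continuity of $f$, the set $\{(g,t):t\in R_m(g)\}$ is closed in $Q\times I^m$.

Suppose, for a contradiction, that for every $g$ some $R_m(g)$ has an isolated point. For each $m$, let $B$ range over the closed balls in $I^m$ with rational radii and centers in a fixed countable dense set. Put
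$$E(m,B)=\{g\in Q: R_m(g)\cap B\ \text{is a singleton}\}.$$
These countably many sets cover $Q$. Choose pairwise disjoint infinite sets $\Lambda(m,B)\subseteq\{m,m+1,\dots\}$.

Fix $(m,B)$. For $g\in E(m,B)$, let $t(g)$ be the unique point of $R_m(g)\cap B$. The map $t:E(m,B)\to B$ has a closed graph and $B$ is compact, so $t$ is continuous.

For each $n\in\Lambda(m,B)$ the sets $(U_{n,j})^m$ form an open cover of $I^m$. By (R), there are disjoint open families $\mathcal O_n$, $n\in\Lambda(m,B)$, which together cover $I^m$, such that each $O\in\mathcal O_n$ lies in some $(U_{n,j(O)})^m$. Define
$$E_n=\{g\in E(m,B): t(g)\in O\ \text{for some } O\in\mathcal O_n\}.$$
For $g\in E_n$ put $\gamma_n(g)=c_{n,j(O)}$, where $O$ is the member of $\mathcal O_n$ containing $t(g)$. The function $\gamma_n$ is locally constant on $E_n$ and takes finitely many values, all in $(0,1)$. Moreover,
$$g_n\ne\gamma_n(g)\quad\text{for all } g\in E_n. \tag{4.1}$$
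Indeed, if equality held, (3.1) would give $\langle f(g),y_{n,j(O)}\rangle>p_{t(g)}(y_{n,j(O)})$, contrary to (2.2).

Carry this out for every $(m,B)$, and put $E_n=\emptyset$ for any unused $n$. Then $Q=\bigcup_nE_n$. Let
$$M_n^+=\{g\in E_n:g_n>\gamma_n(g)\}\cup\{g\in Q:g_n=1\},$$
$$M_n^-=\{g\in E_n:g_n<\gamma_n(g)\}\cup\{g\in Q:g_n=0\}.$$
Neither set meets the closure of the other, because $\gamma_n$ is locally constant on $E_n$ and bounded away from $0$ and $1$. So the continuous function
$$u_n(g)=\operatorname{dist}(g,M_n^-)-\operatorname{dist}(g,M_n^+)$$
is positive on $M_n^+$ and negative on $M_n^-$. By (4.1) it has no zero in $E_n$.

By Schauder's theorem, the self-map
$$g\mapsto\big(\min\{1,\max\{0,g_n-u_n(g)\}\}\big)_{n\ge1}$$
of $Q$ has a fixed point $g$. The signs of $u_n$ on the faces $g_n=0$ and $g_n=1$ force $0<g_n<1$, and hence $u_n(g)=0$, for every $n$. Thus $g$ lies in no $E_n$, a contradiction.

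This proves the first assertion. For the resulting $x$ and $f$, the strong CHIP provides a least $m$ with $R_m(x,f)\ne\emptyset$. That set is compact and has no isolated point, so it has the cardinality of the continuum. By Lemma 2.1 it is contained in $I(x)^m$. The second assertion follows. ∎

The next theorem does not require separability.

**THEOREM 4.2.** *For a Banach space $X$, the following statements are equivalent.*

(i) *$X$ does not contain $c_0$.*

(ii) *Every admissible system in $X$ that is indexed by a C-space, has the strong CHIP, and has at most countable active sets, has a bounded finite subsystem.*

(iii) *Every admissible system in $X$ that is indexed by a C-space and satisfies (1.1) has a bounded finite subsystem.*

(iv) *Statement (iii) holds for the index set $I=\{0,1,\frac12,\frac13,\dots\}$.*

*Proof.* (i) ⟹ (ii). Suppose that a system as in (ii) has no bounded finite subsystem, and assume $0\in\operatorname{int}S$. By (2.1) and the compactness of $I^n$, there is a finite set $G_n$ of unit vectors such that each $t\in I^n$ satisfies $p_t(y)<1/n$ for some $y\in G_n$. Let $X_0$ be the closed linear span of $\bigcup_nG_n$. It is separable and does not contain $c_0$.

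The Minkowski functionals of the sets $C_i\cap X_0$ are the restrictions of the $p_i$. These sets therefore form an admissible system in $X_0$, with at most countable active sets and no bounded finite subsystem.

The restricted system also has the strong CHIP. Let $x\in S\cap X_0$, and let $f_0\in X_0^*$ satisfy $f_0\le p$ on $X_0$ and $\langle f_0,x\rangle=1$. By the Hahn–Banach theorem, $f_0$ extends to a functional $f\le p$ on $X$. Then $f\in N_S(x)$, so $f\le p_t$ for some $t$. Restricting this inequality to $X_0$ and using (2.2) gives a decomposition of $f_0$.

The restricted system now contradicts Theorem 4.1.

(ii) ⟹ (iii). By Theorem LN, condition (1.1) implies the strong CHIP.

(iii) ⟹ (iv). A countable compact metric space is a C-space.

(iv) ⟹ (i). This is shown in Example 5.1 below. ∎

The systems in [15] carry a base-set $C$, and interiors and boundaries are taken relative to $\operatorname{aff}C$. We write $I_C^{\rm rb}(x)$, as in that paper, for the set of $i$ such that $x$ is a boundary point of $C_i\cap\operatorname{aff}C$ in $\operatorname{aff}C$.

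**COROLLARY 4.1.** *Let $C$ and $C_i$ $(i\in I)$ be closed convex subsets of a Banach space, where $I$ is a compact metric C-space. Assume the following conditions.*

(a) *$\operatorname{aff}C$ is a translate of a closed subspace not containing $c_0$, and $\operatorname{ri}C\ne\emptyset$.*

(b) *$C$ meets the interior of $\operatorname{aff}C\cap\bigcap_iC_i$ relative to $\operatorname{aff}C$.*

(c) *The mapping $i\mapsto C_i\cap\operatorname{aff}C$ is lower semicontinuous.*

(d) *$C\cap\bigcap_iC_i$ is bounded, and $I_C^{\rm rb}(x)$ is finite at each of its points.*

*Then $C\cap\bigcap_{i\in F}C_i$ is bounded for some finite $F\subseteq I$.*

*Proof.* Move a point given by (b) slightly toward a point of $\operatorname{ri}C$. This produces an interior point of $C\cap\bigcap_iC_i$ relative to $\operatorname{aff}C$, which we take as the origin. The sets $C_i\cap\operatorname{aff}C$, together with $C$ placed at a new isolated index, form an admissible system in the Banach space $\operatorname{aff}C$. It satisfies (1.1), and its index set is a C-space. Apply Theorem 4.2. ∎

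For restricted range constraints on an infinite dimensional space of functions, no finite subsystem is bounded. This leads to the following result.

**COROLLARY 4.2.** *Let $I$ be a compact metric C-space. Let $t\mapsto\Omega_t\subseteq\mathbb R^d$ be lower semicontinuous on $I$, with uniformly bounded closed convex values that contain a common ball about $0$. Let $Z$ be a closed subspace of $C(I,\mathbb R^d)$ that is not $c_0$-saturated. Then some $x\in Z$ satisfies $x(t)\in\Omega_t$ for all $t$, and $x(t)\in\operatorname{bd}\Omega_t$ for infinitely many $t$.*

*In particular, a closed subspace of $C(I,\mathbb R)$ or $C(I,\mathbb C)$ is $c_0$-saturated if each of its nonzero members attains its maximum modulus at only finitely many points.*

*Proof.* Let $X$ be an infinite dimensional closed subspace of $Z$ not containing $c_0$, and put $C_t=\{x\in X:x(t)\in\Omega_t\}$. The Minkowski functional of $C_t$ is $x\mapsto\omega_t(x(t))$, where $\omega_t$ is that of $\Omega_t$. The functions $\omega_t$ are uniformly Lipschitz and are upper semicontinuous in $t$. So (2.1) holds and the system is admissible. An index $t$ is active at $x$ exactly when $x(t)\in\operatorname{bd}\Omega_t$.

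The intersection of any finite subsystem contains a subspace of finite codimension in $X$, and is therefore unbounded. By Theorem 4.2, some active set is infinite. For the last assertion, take each $\Omega_t$ to be the Euclidean unit ball. ∎

## 5. Sharpness of the assumptions.

The first example completes the proof of Theorem 4.2.

*Example 5.1.* Suppose that $X$ has a closed subspace $Y$ with a basis $(b_n)$ equivalent to the unit vector basis of $c_0$. Let $Y_n$ be the closed span of $\{b_k:k\ne n\}$. Put $d=\operatorname{dist}(\cdot,Y)$ and $d_n=\operatorname{dist}(\cdot,Y_n)$. On $I=\{0,1,\frac12,\dots\}$ define
$$C_0=\{x:2d(x)\le1\},\qquad C_{1/n}=\{x:d_n(x)\le1\}.$$
All these sets contain the ball of radius $\frac12$ about $0$. Every finite linear combination of the $b_k$ belongs to $Y_n$ for large $n$, so $d_n(x)\to d(x)$ for each $x$. Hence (2.1) holds. Condition (1.1) also holds, since $d\le\frac12$ on $S$.

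To see that $S$ is bounded, let $x\in S$ and choose $y\in Y$ with $\|x-y\|\le1$. Then $d_n(y)\le2$ for all $n$. The coordinate functionals $b_n^*\in Y^*$ have norms at most some constant $M$, and $b_n^*$ vanishes on $Y_n$. Thus $|\langle b_n^*,y\rangle|\le2M$ for all $n$, which bounds $\|y\|$ and $\|x\|$.

The system is therefore admissible. The intersection of any finite subsystem contains the line $\mathbb Rb_k$ for all large $k$. ∎

*Example 5.2.* The assumption on the index set cannot be dropped. Let $X=\ell_2$, and let $I$ be its closed unit ball with the weak topology. By Keller's theorem, $I$ is homeomorphic to $Q$. Put $C_a=\{x:\langle a,x\rangle\le1\}$ for $a\in I$. The system is admissible, $S$ is the unit ball, and $I(x)=\{x\}$ whenever $\|x\|=1$. No finite subsystem is bounded. This is essentially the construction in [6, Example 4.1]. ∎

*Example 5.3.* The strong CHIP alone does not give a bounded finite subsystem, even for a zero dimensional index set. Reindex Example 5.2 by a continuous surjection from the Cantor set onto the weak unit ball. The new system is admissible and consists of the same half-spaces. It therefore has the strong CHIP and no bounded finite subsystem. In particular, the hypotheses of Theorem 4.1 can all be met.

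If we instead reindex by a bijection from $[0,1]$, then (1.1) is preserved. So lower semicontinuity cannot be omitted from Theorem 4.2. ∎

*Example 5.4.* Infinite dimensional subspaces as in the last assertion of Corollary 4.2 exist for $I=[0,1]$. Let $b_n$ be the tent function of height $1$ supported on $[2^{-n},2^{-n+1}]$. The closed span of the $b_n$ is isometric to $c_0$. A nonzero element $\sum a_nb_n$ attains its maximum modulus only at the peaks of the finitely many tents for which $|a_n|$ is largest. ∎

*Remark 5.1.* We do not know whether the strong CHIP can be omitted from statement (ii) of Theorem 4.2. A positive answer would allow "infinitely many" in Corollary 4.2 to be replaced by "uncountably many."
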